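# Auditing Accuracy Change Without Initial Judgments: Runner-Up Answers Under Randomized, Order-Preserving AI Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether AI advice made people more accurate depends on what they believed before seeing it, yet asking them beforehand can alter the decision. Can questions asked only afterward recover this information? We study this question under two conditions: advice is drawn at random from a known distribution, and it does not reorder the labels it does not recommend. People may keep their judgment or adopt the advice by any rule. If the AI can recommend $m\ge1$ different wrong labels and people list their $r$ best alternatives to its recommendation, the worst-case width of the identified set for accuracy change is exactly $1/\sum_{j=0}^{r}\binom{m-1}{j}$. For $m=15$, two alternatives leave less than one percentage point even if everyone follows the AI, a case in which final decisions alone leave 100 points. Our main theorem gives the minimax error from $n$ independent records, up to universal constants, for every known advice and context distribution and every list length. It covers countably infinite answer spaces and shows when later questions achieve the rate of direct measurement. Binary tasks and deterministic advice gain nothing in the worst case.

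## 1 Introduction

A person who agrees with an AI recommendation may have been persuaded by it or may have held that answer already. Evaluations of human–AI decision-making need to separate these cases, because only the first changes accuracy (Schemmer et al., 2023). Anonymous (2026) show how much is lost when initial judgments go unrecorded. If people either keep their judgment or adopt the advice, the range of possible accuracy changes is as wide as the final agreement rate, whatever the sample size.

However, the available remedies have costs. Eliciting an initial judgment can change the subsequent decision (Fogliato et al., 2022). A no-advice arm measures the effect of offering assistance, which is a different target (Ben-Michael et al., 2025). Behavioral models restrict how people err and when they defer (Tejeda et al., 2022). For example, Anonymous (2026, Proposition 7) obtain identification on wrong-advice trials from uniform human errors and label-independent adoption, but their own diagnostics are unfavorable to both restrictions.

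A question asked after the decision cannot affect that decision. Its answer, though, has been exposed to the advice, so people may misremember how highly they had rated the recommended label (Fischhoff, 1975). This leads to our central question: *if advice erases all information about the recommended label's original rank, how much can the remaining labels reveal?*

On a single trial, they cannot reveal whether the recommended label came first. When advice is randomized, however, different trials erase different labels. We determine how much can be recovered by combining such trials, assuming that advice preserves the order of the other labels. Our contributions are:

- **We find the exact worst-case ambiguity** for every advice distribution and list length (Theorem 1). With complete lists, each additional wrong label that the AI might recommend, beyond the first, halves the width. Exact numerical beliefs about the other labels improve on complete lists by at most a factor of two (Proposition 2).
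- **We determine the minimax estimation error** from independent records, up to universal constants, for every known advice and context distribution, list length, and sample size (Theorem 2). The estimator comes from a flow on the lattice of sets of wrong labels.
- **We derive consequences for study design.** These include the best achievable error under a limit on wrong advice, the list length needed for the parametric rate under power-law advice, and estimates of beneficial and harmful switching.

## 2 Accuracy-Change Bounds from Runner-Up Answers

We use the decision process of Anonymous (2026). A recorded context $z$, drawn from a known distribution on a countable set, specifies the item and its true label $y\in\mathbf D$. The label set $\mathbf D$ is finite or countably infinite, with $|\mathbf D|\ge2$.

Before advice, the person holds an unrecorded ranking $\sigma=(\sigma_1,\sigma_2,\ldots)$ that enumerates $\mathbf D$. The initial judgment is $\hat y_{\rm h}=\sigma_1$. The person sees a recommendation $\hat y_{\rm a}$ and makes a final decision $\hat y\in\{\hat y_{\rm h},\hat y_{\rm a}\}$. The target is

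$$\Delta:=\Pr(\hat y=y)-\mathbb E\,q(z),\qquad q(z):=\Pr(\hat y_{\rm h}=y\mid z).$$

After deciding, the person gives an ordered list $L$ of their $r\ge1$ best labels other than $\hat y_{\rm a}$, or all such labels if there are fewer than $r$. The record is $o=(z,\hat y_{\rm a},\hat y,L)$. We maintain two assumptions throughout.

**(A1) Randomized advice.** Given $z$, the recommendation has a known distribution $\mu_z$ and is independent of $\sigma$.

**(A2) Order preservation.** The list $L$ consists of the first $r$ entries of $\sigma$ after $\hat y_{\rm a}$ is deleted.

Assumption (A1) holds when an experimenter randomizes advice or when advice is sampled from a model's known predictive distribution. Assumption (A2) is an ordinal form of the rigidity condition in Jeffrey updating (Diaconis & Zabell, 1982). It holds for a person who adds any bonus to the recommended label's score. It also holds for a Bayesian who considers the recommendation equally likely under every other label.

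Let $\mathbf M$ contain all populations satisfying these conditions. The law of $\sigma$ may depend arbitrarily on $z$, and adoption may depend arbitrarily on the ranking, advice, and context. The *identified set* $\mathbf I_\Delta$ contains the values of $\Delta$ over populations in $\mathbf M$ with a given record distribution. Randomization alone is insufficient: without $L$, a population that always adopts advice leaves width one.

**One runner-up.** For $r=1$, disagreement implies $L=\hat y$, so the extra question is needed only on agreement trials. Fix $z$ and define

$$\underline\pi(v):=\sup_a\Pr(\hat y=v\mid\hat y_{\rm a}=a,z),\qquad
\overline\pi(v):=\inf_a\Pr(L=v\mid\hat y_{\rm a}=a,z).$$

Both range over $a\ne v$ with $\mu_z(a)>0$. If there is no such $a$, set them to zero and one, respectively.

**Proposition 1 (Sharp bounds from one runner-up).** *Let $r=1$. For any record distribution generated by $\mathbf M$, the compatible laws of $\hat y_{\rm h}$ given $z$ are exactly the probability vectors between $\underline\pi$ and $\overline\pi$. The sharp set for $q(z)$ is therefore*

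$$\left[\max\Big\{\underline\pi(y),\,1-\sum_{v\ne y}\overline\pi(v)\Big\},\ \min\Big\{\overline\pi(y),\,1-\sum_{v\ne y}\underline\pi(v)\Big\}\right].$$

To see why this set is small, suppose wrong advice is uniform over all $m=|\mathbf D|-1$ wrong labels. On a wrong-advice trial, the truth heads the list if it was ranked first, or if it was ranked second behind the recommended label. Hence

$$\Pr(L=y\mid\hat y_{\rm a}\ne y,z)=q(z)+\frac{\Pr(\sigma_2=y\mid z)}{m}.$$

The unknown correction is at most $1/m$, however often people adopt the advice.

**Longer lists.** Further entries allow successive corrections. Write

$$V(m,r):=\sum_{j=0}^{r}\binom mj,$$

and let $m_z$ count the wrong labels with positive probability under $\mu_z$.

**Theorem 1 (Exact worst-case width).** *Under (A1)–(A2), the maximum width of $\mathbf I_\Delta$ over populations in $\mathbf M$ is*

$$\mathbb E\left[\frac1{V(m_z-1,r)}\right],\tag{1}$$

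*where the integrand is one if $m_z=0$ and zero if $m_z=\infty$. A population that always adopts advice attains the maximum. In particular, $\Delta$ is point identified in every population if and only if $m_z=\infty$ almost surely.*

Table 1: **Worst-case width in percentage points.** Every context has $m$ possible wrong recommendations.

| $m$ | No list | $r=1$ | $r=2$ | $r=3$ | Complete list |
|---|---|---|---|---|---|
| 1 | 100 | 100 | 100 | 100 | 100 |
| 3 | 100 | 33.3 | 25.0 | 25.0 | 25.0 |
| 7 | 100 | 14.3 | 4.55 | 2.38 | 1.56 |
| 15 | 100 | 6.67 | 0.94 | 0.21 | 0.006 |

**Departures from order preservation.** Suppose wrong advice is uniform over $m$ labels. Appendix A.3 gives a statistic $\psi\in[-1,1]$ such that $q(z)$ lies between $\bar\psi$ and $\bar\psi+(-1)^r/V(m-1,r)$, where $\bar\psi=\mathbb E[\psi\mid\hat y_{\rm a}\ne y,z]$. If (A2) fails on at most a fraction $\gamma$ of these trials, $\bar\psi$ moves by at most $2\gamma$. The interval therefore remains valid when extended by $2\gamma$ at each end.

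**Richer reports.** Asking for numerical beliefs adds little to a complete list in the worst case.

**Proposition 2 (Limit for numerical reports).** *Suppose $\sigma$ orders real scores $(x_v)_{v\in\mathbf D}$ that are independent of the advice given $z$. Even if the record reveals every $x_v$ with $v\ne\hat y_{\rm a}$, some population has identified width at least $\mathbb E[2^{-m_z}]$.*

For finite $\mathbf D$, complete lists give width at most $2\,\mathbb E[2^{-m_z}]$ by Theorem 1.

## 3 The Minimax Error of an Audit

Theorem 1 counts every possible wrong recommendation, including those too rare to appear in a study. We now account for how often each is shown.

### 3.1 One Equation for Every Advice Distribution

For $n$ independent records, define the minimax error

$$\mathcal R_n:=\inf_{\widehat\Delta}\sup_{Q\in\mathbf M}\mathbb E_Q\big|\widehat\Delta-\Delta(Q)\big|.$$

Let $t_m(z)$ be the probability under $\mu_z$ of a wrong recommendation outside the $m$ most probable wrong labels. Thus $t_0(z)$ is the AI's error rate. For $\varepsilon\ge0$, put

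$$b_\varepsilon(z):=\max_{m\ge1}\frac1{V(m,r)+n\varepsilon\,t_m(z)\,V(m,r-1)^2}.\tag{2}$$

The terms tend to zero as $m\to\infty$, uniformly in $\varepsilon$. Hence the maximum is attained and $b_\varepsilon(z)\in(0,1/2]$ is continuous and nonincreasing in $\varepsilon$. There is therefore a unique $\varepsilon_n>0$ satisfying

$$\varepsilon_n=\mathbb E\,b_{\varepsilon_n}(z).\tag{3}$$

**Theorem 2 (Minimax error).** *Under (A1)–(A2), for every label set $\mathbf D$, known context distribution, advice distributions $(\mu_z)$, list length $r\ge1$, and sample size $n\ge1$,*

$$\frac{\varepsilon_n}{16}\ \le\ \mathcal R_n\ \le\ 104\,\varepsilon_n.$$

*The upper bound also holds for root mean squared error. It is achieved by an average of per-record statistics.*

No context needs to occur twice. The two terms in the denominator of Eq. 2 describe two obstacles. Populations whose initial accuracies differ by order $1/V(m,r)$ can look identical whenever the AI gives the truth or one of its $m$ most likely errors. Only the remaining fraction $t_m$ of trials can distinguish them, and on those trials the difference is amplified by at most a constant times $V(m,r-1)$. The theorem shows that, up to constants, there is no other obstacle.

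### 3.2 Estimators as Flows

Fix a context and write $\mu=\mu_z$. Let $B$ be the finite set of labels ranked above the truth, so $q(z)=\Pr(B=\varnothing\mid z)$. A wrong recommendation $a$ reveals $B\setminus\{a\}$ whenever this set has fewer than $r$ elements. The observation thus narrows $B$ to one of two neighboring sets.

An *edge* $(C,a)$ joins a finite set $C$ of wrong labels to its *upper endpoint* $C\cup\{a\}$. Its *direction* $a$ is a wrong label outside $C$. A *flow* $\phi$ is a finitely supported real function on edges. It has *depth $r$* if every edge it uses has an upper endpoint of size at most $r$. Define its net outflow and local energy by

$$\partial\phi(B):=\sum_{a\notin B}\phi(B,a)-\sum_{a\in B}\phi(B\setminus\{a\},a),\qquad
\mathcal E_\mu(\phi;B):=\sum_a\frac{\phi(B\setminus\{a\},a)^2}{\mu(a)},$$

with $0/0=0$. A flow *carries* $\alpha$ to $\alpha'$ if $\partial\phi=\alpha-\alpha'$.

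Let $\phi$ have depth $r$ and use only directions with $\mu(a)>0$. If the advice is wrong and $y$ appears in $L$, let $C$ contain the labels preceding $y$ in $L$ and set

$$S:=(-1)^{|C|}\,\frac{\phi(C,\hat y_{\rm a})}{\mu(\hat y_{\rm a})}.\tag{4}$$

Otherwise set $S=0$.

**Lemma 1 (Bias and second moment).** *If $\phi$ carries the point mass $\delta_\varnothing$ to $\rho$, then*

$$\mathbb E[S\mid B,z]=\mathbf 1\{B=\varnothing\}-(-1)^{|B|}\rho(B),\qquad
\mathbb E[S^2\mid B,z]=\mathcal E_\mu(\phi;B).$$

*Proof.* By (A2) and the depth restriction, wrong advice $a$ gives $S=(-1)^{|B\setminus\{a\}|}\phi(B\setminus\{a\},a)/\mu(a)$. By (A1), it has conditional probability $\mu(a)$. Summing gives $(-1)^{|B|}\partial\phi(B)$ and $\mathcal E_\mu(\phi;B)$. □

A good estimator must therefore spread a unit of mass thinly while keeping the energy small at every set. The following construction is the main step in Theorem 2.

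**Lemma 2 (Spreading with bounded local energy).** *Let $r,M\ge1$ and $\lambda>0$. Suppose $t_m\ge\lambda/V(m,r-1)^2$ for $0\le m<M$. There is a depth-$r$ flow, using only directions with $\mu(a)>0$, that carries $\delta_\varnothing$ to a probability distribution $\rho$ and satisfies*

$$\rho(B)\le\frac1{V(M,r)},\qquad \mathcal E_\mu(\phi;B)\le\frac{1200}{\lambda}\qquad\text{for every }B.$$

The construction introduces labels one at a time, as in reservoir sampling (Vitter, 1985). It favors sets containing a recently introduced label, which prevents energy from accumulating at any one set. A random relabeling then adapts a single reference flow to every advice distribution with sufficiently heavy tails (Appendix B).

## 4 Implications for Study Design

All results in this section retain the assumptions of Theorem 2. We write $\asymp$ for equality up to constant factors, which are universal unless stated otherwise.

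**A common error profile gives a closed form.**

**Corollary 1.** *If $t_m(z)=t_m$ for every context, then*

$$\mathcal R_n\asymp\max_{m\ge1}\frac1{V(m,r)+\sqrt{nt_m}\,V(m,r-1)}.$$

**A limited budget of wrong advice can be spread evenly.**

**Corollary 2.** *Let $\mathbf D$ be finite and $0<\eta\le1$. Among advice distributions that are wrong with probability at most $\eta$ in every context,*

$$\inf_{(\mu_z)}\mathcal R_n\asymp\frac1{1+\sqrt{n\eta}}+\frac1{V(|\mathbf D|-1,r)}.$$

*Spreading probability $\eta$ uniformly over the wrong labels achieves this order.*

The first term has the order of the sampling error from $n\eta$ directly measured initial judgments. Until the second term dominates, a wrong-advice trial followed by a short list is therefore worth a constant fraction of a direct measurement.

**In open-ended tasks, list length determines the rate.**

**Corollary 3.** *Suppose $cm^{-\beta}\le t_m(z)\le Cm^{-\beta}$ for all $z$ and $m\ge1$, where $\beta,c,C>0$. With constants depending only on $r,\beta,c,C$,*

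$$\mathcal R_n\asymp n^{-\min\{1/2,\ r/(\beta+2)\}}.$$

The parametric rate is thus attainable exactly when $r\ge1+\beta/2$, with no logarithmic loss at the threshold.

**The same records separate benefit from harm.** Define

$$s_+:=\Pr(\hat y=y,\ \hat y_{\rm h}\ne y),\qquad s_-:=\Pr(\hat y\ne y,\ \hat y_{\rm h}=y).$$

Without (A1), even exact knowledge of $\Delta=s_+-s_-$ can leave these rates unidentified from final decisions (Anonymous, 2026, Theorem 4).

**Corollary 4.** *Each of $s_+$ and $s_-$ has an estimator with root mean squared error at most $104\,\varepsilon_n$ throughout $\mathbf M$.*

## 5 Related Work

The closest work is Anonymous (2026), from which we take the target, the keep-or-adopt process, and the partial-identification question. That paper lists open-ended decisions, measurement budgets, and elicitation effects as future directions. Our results address these issues under (A1)–(A2). Ben-Michael et al. (2025) randomize whether advice is offered. Shrestha et al. (2026) randomize its direction in binary choices and use a no-advice group for the unaided baseline. Our design shows advice on every trial.

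Mathematically, we infer a first-choice probability from truncated rankings with one alternative removed. Second-choice data are established in demand estimation (Berry et al., 2004), and Manski (2007) bounds choice probabilities on unobserved menus. Chierichetti et al. (2024) determine how large menus must be to approximate a general random utility model. The alternating signs and parity examples we use come from approximate inclusion–exclusion (Linial & Nisan, 1990). Theorem 1 adds the exact dependence on list length, and Theorem 2 treats arbitrary deletion probabilities in finite samples.

Pairing a linear estimator with a two-point lower bound follows work on population recovery, where coordinates are erased independently (Polyanskiy et al., 2017). Nonnegative flows on the subset lattice have been used to represent distributions of rankings (Fiorini, 2004; Kono et al., 2023). Our flows are signed and represent estimators.

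## 6 Conclusion and Discussion

High agreement with an AI need not prevent an audit of accuracy change. Under randomized, order-preserving advice, the worst-case ambiguity depends on the variety of the AI's errors and on the number of alternatives people report. Equation 3 converts these quantities and the sample size into the best attainable error, up to constants.

The method requires varied wrong advice, which may be unacceptable in some deployments. If advice can be withheld without changing the judgment of interest, withholding it is simpler. Assumption (A2) may fail when a recommendation or its explanation also promotes similar labels. It is refutable, since Proposition 1 requires a probability vector between two observable bounds, but we have not tested it on human data. We also assume independent records, which excludes effects of one trial's question on later trials. The constants in Theorem 2 are not optimized.

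---

**Appendix roadmap.** Appendix A proves the identification results. Appendix B constructs the flow in Lemma 2. Appendix C proves the minimax theorem and its corollaries. We write $[m]=\{1,\ldots,m\}$ and $\max\varnothing=0$.

## A Identification

### A.1 Proof of Proposition 1

Fix $z$. For $\mu_z(a)>0$ and $v\ne a$, write

$$d_a(v)=\Pr(\hat y=v\mid\hat y_{\rm a}=a,z),\qquad \ell_a(v)=\Pr(L=v\mid\hat y_{\rm a}=a,z).$$

Given advice $a$, the event $\hat y=v$ implies $\hat y_{\rm h}=v$, which implies $L=v$. By (A1), the law $\pi$ of $\hat y_{\rm h}$ therefore satisfies $d_a(v)\le\pi(v)\le\ell_a(v)$.

Conversely, take any probability vector $\pi$ satisfying these inequalities and draw $\sigma_1\sim\pi$. For each $a$ in the support of $\mu_z$, set

$$\Pr(\sigma_1=a,\ \sigma_2=v)=\ell_a(v)-\pi(v).$$

These masses are nonnegative and sum over $v\ne a$ to $\pi(a)$. Complete the ranking arbitrarily. When $\sigma_1=v$ and the advice is $a\ne v$, let the person keep $v$ with probability $d_a(v)/\pi(v)$.

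This reproduces $d_a$ and $\ell_a$, which determine the conditional law of $(\hat y,L)$. Projecting the set of vectors $\pi$ onto coordinate $y$ gives the stated interval. □

### A.2 Populations with matching records

Fix $z$ and choose $m\ge1$ wrong labels, named $[m]$. Given a distribution $p$ on $\{0,\ldots,m\}$, define a population $Q_p$ as follows. Order $[m]$ uniformly at random. Independently draw $J\sim p$ and insert $y$ after $J$ labels. Append all other labels in a fixed order. The person always adopts the advice. Initial accuracy is then $p_0$, while final accuracy does not depend on $p$.

Define $h_j=(-1)^j\binom mj$ for $0\le j\le\min(r,m)$. If $m>r$, also set

$$h_{r+1}=-\sum_{j\le r}h_j=(-1)^{r+1}\binom{m-1}{r}.$$

All other coordinates are zero. In either case, $h_0=1$ and $\sum_jh_j=0$.

Let $\mathcal P$ contain the subsets of $[m]$ whose size is at most $r$ and has the parity of $r$. Deleting label $m$ is a bijection from $\mathcal P$ to the subsets of $[m-1]$ of size at most $r$. The coordinates of $h$ with the parity of $r$ make up one of its two signed parts, so

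$$\|h^+\|_1=\|h^-\|_1=|\mathcal P|=V(m-1,r).\tag{5}$$

**Lemma 3.** *If $p'-p$ is a multiple of $h$, then $Q_p$ and $Q_{p'}$ have the same record distribution given any recommendation in $[m]\cup\{y\}$. Given any other recommendation, the record is a function of $\min(J,r)$ and the independent ordering of $[m]$.*

*Proof.* Deleting $y$ removes all dependence on $J$. If a label outside $[m]\cup\{y\}$ is deleted, the first $r$ remaining entries depend on $J$ only through $\min(J,r)$.

Now delete $a\in[m]$, and let $J'$ count the remaining labels above $y$. The order of $[m]\setminus\{a\}$ is uniform and independent of $J'$. The record is a function of that order and $\min(J',r)$. Moreover,

$$\Pr(J'=j)=p_j\frac{m-j}{m}+p_{j+1}\frac{j+1}{m}.$$

For $j<\min(r,m)$, substituting $h$ for $p$ gives

$$(-1)^j\left[\binom{m-1}{j}-\binom{m-1}{j}\right]=0.$$

Thus $\min(J',r)$ has the same law under $p$ and $p'$. □

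### A.3 Proof of Theorem 1

*Upper bound.* Fix $z$ and any finite $m$ with $1\le m\le m_z$. Choose $m$ wrong labels in the support of $\mu_z$, and let $\rho$ be uniform on $\mathcal P$. On edges within $[m]$, define

$$\phi(C,a)=\frac{\rho\{B:|B|>j\}}{m\binom{m-1}{j}},\qquad j=|C|.$$

This flow has depth $r$. There are $m\binom{m-1}{j}$ edges from size $j$ to size $j+1$, so the total flow between these sizes is $\rho\{B:|B|>j\}$. By symmetry, $\phi$ carries $\delta_\varnothing$ to $\rho$. Lemma 1 gives

$$q(z)=\mathbb E[S\mid z]+(-1)^r\,\frac{\Pr(B\in\mathcal P\mid z)}{V(m-1,r)}.\tag{6}$$

The first term is observable. Compatible values of $q(z)$ therefore differ by at most $1/V(m-1,r)$. Take $m=m_z$, or let $m\to\infty$ if $m_z=\infty$. When $m_z=0$, use the trivial bound one. Averaging over $z$ gives the upper bound in Eq. 1.

If wrong advice is uniform on $[m]$, the statistic $\psi=t_0(z)S$ has absolute value at most one and satisfies $\mathbb E[\psi\mid\hat y_{\rm a}\ne y,z]=\mathbb E[S\mid z]$. This is the statistic used in Section 2.

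*Attainment.* If $1\le m_z<\infty$, let $[m]$ be all possible wrong recommendations and take $p^\pm=h^\pm/V(m-1,r)$. These are probability vectors by Eq. 5. Lemma 3 shows that their records have the same law, while their initial accuracies differ by $1/V(m-1,r)$.

If $m_z=0$, use the same construction with $m=1$ and any wrong label. If $m_z=\infty$, use a common always-adopting population on both sides. Combining these choices across contexts attains Eq. 1. □

### A.4 Proof of Proposition 2

Fix a context with $m=m_z<\infty$ and name the possible wrong recommendations $[m]$. Draw bits $(\xi_0,\ldots,\xi_m)$ uniformly subject to odd parity in one population and even parity in the other.

Set $x_j=2\xi_j+1/j$ for $j\in[m]$. Set $x_y=2$ if $\xi_0=1$ and $x_y=-3/2$ otherwise. Give the other labels scores $-1,-2,\ldots$. Everyone adopts the advice.

Every possible recommendation hides one bit, and the remaining bits are uniform in both populations. The truth is ranked first exactly when the bits are $(1,0,\ldots,0)$. This has probability $2^{-m}$ under odd parity and zero under even parity. Use identical populations where $m_z=\infty$ and average over contexts. □

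## B Proof of Lemma 2

Let $u_j^d$ be uniform on the subsets of $[j]$ of size at most $d$. For a measure or flow on subsets of $[k-1]$, let $\oplus k$ denote adjoining $k$ to every set. Let $\operatorname{add}_k(\alpha)$ put flow $\alpha(C)$ on edge $(C,k)$, so that it carries $\alpha$ to $\alpha\oplus k$.

Pascal's identity gives $V(j,d)=V(j-1,d)+V(j-1,d-1)\le2V(j-1,d)$, with $V(\cdot,-1)=0$. For $j\ge1$, define

$$\omega_j^d:=\frac{V(j-1,d-1)}{V(j,d)}=\frac{\mathbb E_{u_j^d}|B|}{j}.$$

The last expression shows that $\omega_j^d$ is nondecreasing in $d$.

It is also nonincreasing in $j$. Indeed, $\omega_j^d=x/(1+x)$ with $x=1-\binom{j-1}{d}/V(j-1,d)$. Here $x=1$ for $j\le d$. For $j>d$, each ratio $\binom{j-1}{k}/\binom{j-1}{d}$ with $k\le d$ is nonincreasing in $j$, so $x$ is too.

### B.1 Two elementary flows

**Raising the size limit.** For $d\ge1$, there is a depth-$d$ flow $G_j^d$ within $[j]$ that carries $u_j^{d-1}$ to $u_j^d$ and satisfies

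$$0\le G_j^d\le\frac1{d\,V(j,d)}.\tag{7}$$

If $d>j$, take the zero flow. Otherwise, for $0\le k<d$, assign to each edge from size $k$ to size $k+1$ the value

$$g_k=\frac{V(j,k)}{j\binom{j-1}{k}}\left(\frac1{V(j,d-1)}-\frac1{V(j,d)}\right).$$

The total flow between these sizes equals the difference between the two distributions' masses on $\{|B|\le k\}$. Symmetry then gives the required net outflows.

For every $i\ge0$, the ratio $\binom{j}{k-i}/\binom{j-1}{k}$ is nondecreasing in $k$. It is zero for $k<i$, and for $k\ge i$ we have

$$\frac{j-k+i}{k+1-i}\ge\frac{j-1-k}{k+1}.$$

Summing over $i$ shows that $g_k\le g_{d-1}=1/[d\,V(j,d)]$, which proves Eq. 7.

**Introducing a label.** For $d,i\ge1$, set

$$H_i^d:=\omega_i^d\left[\operatorname{add}_i(u_{i-1}^d)-G_{i-1}^d\oplus i\right],$$

and set $H_i^0=0$. For $d\ge1$,

$$u_i^d=(1-\omega_i^d)\,u_{i-1}^d+\omega_i^d\,(u_{i-1}^{d-1}\oplus i).$$

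Hence $H_i^d$ carries $u_{i-1}^d$ to $u_i^d$, which is also trivially true for $d=0$. It has depth $d+1$, and every upper endpoint it uses has maximum $i$. Its two terms use different edges, so

$$|H_i^d|\le\frac{\omega_i^d}{V(i-1,d)}.\tag{8}$$

### B.2 A reference flow

We construct positive weights $\nu_1,\ldots,\nu_M$ and a depth-$r$ flow $\phi_0$ within $[M]$ that carries $\delta_\varnothing$ to $u_M^r$, with

$$\sum_{m<j\le M}\nu_j\le\frac1{2V(m,r-1)^2}\quad(0\le m<M),\qquad
\mathcal E_\nu(\phi_0;B)\le1200\quad\text{for all }B.\tag{9}$$

For $r=1$, take $\nu_j=1/(2M)$ and $\phi_0(\varnothing,j)=1/(M+1)$. The energy is at most two.

For $r\ge2$, put $s=r-1$ and abbreviate

$$V_j=V(j,s),\qquad \omega_j=\omega_j^s,\qquad N_j=V_j-V_{j-1}=\omega_jV_j=V(j-1,s-1).$$

Choose $\nu_j=\omega_j/V_j^2$. Then

$$\sum_{k>j}\nu_k=\sum_{k>j}\frac{V_k-V_{k-1}}{V_k^3}\le\int_{V_j}^\infty\frac{dx}{x^3}=\frac1{2V_j^2},\tag{10}$$

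which gives the first part of Eq. 9. Since $\omega_i\ge\omega_j$ for $i\le j$, we also have

$$\sum_{i=1}^{j}\frac1{\nu_i}=\sum_{i=1}^{j}\frac{N_iV_i}{\omega_i^2}\le\frac{V_j^2}{\omega_j^2}.\tag{11}$$

**Step 1: moving toward recent labels.** Let $\tau_0=\delta_\varnothing$ and $\tau_j=u_{j-1}^{s-1}\oplus j$ for $j\ge1$. Thus $\tau_j$ is uniform on $N_j$ sets, all with maximum $j$. Put

$$c_0=1,\qquad c_j=V_j^2-V_{j-1}^2,\qquad w_k=\frac1{V_k^2}\sum_{j=0}^{k}c_j\tau_j.$$

Each $w_k$ is a probability distribution, $w_0=\delta_\varnothing$, and

$$w_{k-1}-w_k=\frac{c_k}{V_k^2}(w_{k-1}-\tau_k).\tag{12}$$

For $0\le j<k$, define

$$T_{jk}:=\operatorname{add}_k(\tau_j)+\left[-\operatorname{add}_j(u_{j-1}^{s-1})+\sum_{i=\max(j,1)}^{k-1}H_i^{s-1}\right]\oplus k,$$

omitting $\operatorname{add}_j$ when $j=0$. The bracket carries $\tau_j$ to $u_{k-1}^{s-1}$ and has depth $s$. Therefore $T_{jk}$ carries $\tau_j$ to $\tau_k$ and has depth $r$. By Eq. 12,

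$$\Phi:=\sum_{k=1}^{M}\frac{c_k}{V_k^2V_{k-1}^2}\sum_{j=0}^{k-1}c_jT_{jk}$$

carries $\delta_\varnothing$ to $w_M$.

**Step 2: bounding its energy.** Consider an edge $e$ whose upper endpoint has largest element $k$ and second-largest element $i$, with $i=0$ for a singleton. Only the flows $T_{jk}$ with this value of $k$ can use $e$. There are two cases.

- If its direction is $k$, only $\operatorname{add}_k(\tau_i)$ contributes to $\sum_jc_jT_{jk}$. The contribution is $c_i/N_i=V_i+V_{i-1}\le2V_i$, or one when $i=0$.
- Otherwise, $\operatorname{add}_i$ contributes at most $2V_i$ in absolute value. The only other contribution comes from $H_i^{s-1}$, with total coefficient $\sum_{j\le i}c_j=V_i^2$. By Eq. 8 and $\omega_i^{s-1}\le\omega_i$, its absolute value is at most $V_i^2\omega_i/N_i=V_i$.

Since $c_k\le2\omega_kV_k^2$ and $V_k\le2V_{k-1}$, it follows that

$$|\Phi(e)|\le\frac{24\,\omega_kV_i}{V_k^2}.\tag{13}$$

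Now fix $B\subseteq[M]$ with maximum $j$. For a direction $a\le j$, the upper endpoint $B\cup\{a\}$ has maximum $j$, so that edge carries at most $24\omega_j/V_j$ in absolute value. By Eq. 11, these directions contribute at most $24^2$ to the energy.

For a direction $k>j$, the two largest elements are $k$ and $j$. By Eqs. 10 and 13, these directions contribute at most

$$24^2\,V_j^2\sum_{k>j}\nu_k\le\frac{24^2}{2}.$$

Thus $\mathcal E_\nu(\Phi;B)\le864$. Sets not contained in $[M]$ have zero energy.

**Step 3: spreading uniformly.** We have $N_j\tau_j=V_ju_j^s-V_{j-1}u_{j-1}^s$. Multiplying by $V_j+V_{j-1}$ and summing over $j$ gives

$$w_M-u_M^s=\sum_{j=1}^{M}\frac{V_jV_{j-1}}{V_M^2}\,(u_j^s-u_{j-1}^s).$$

Consequently, the depth-$r$ flow

$$\Psi:=-\sum_{j=1}^{M}\frac{V_jV_{j-1}}{V_M^2}H_j^s+G_M^r$$

carries $w_M$ to $u_M^r$.

The flows $H_j^s$ use disjoint edges. By Eq. 8, the sum contributes at most $\max_jN_j/V_M^2=\omega_M/V_M$ in absolute value on any edge. To bound $G_M^r$, note that

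$$rV(M,r)\ge\sum_{k\le r}k\binom Mk=M\,V(M-1,s)\ge\frac{MV_M}{2}.$$

Also $\omega_M\ge1/(2M)$, because $u_M^s$ gives nonempty sets probability at least one half. Equation 7 therefore gives $G_M^r\le4\omega_M/V_M$.

Hence $|\Psi|\le5\omega_M/V_M$, and Eq. 11 gives $\mathcal E_\nu(\Psi;B)\le25$. The square root of the energy is a seminorm, so $\phi_0=\Phi+\Psi$ has energy at most $(\sqrt{864}+5)^2<1200$. This proves Eq. 9.

### B.3 Transfer to the advice distribution

Write the positive probabilities of wrong labels as $\mu_1\ge\mu_2\ge\cdots$. Let $K$ be the smallest index with $t_K\le t_{M-1}/2$. Then $K\ge M$ and $\mu_K>0$. Extend $(\nu_1,\ldots,\nu_M)$ by zeros to length $K$. For $m<M$, the hypothesis and Eq. 9 give

$$\sum_{m<j\le K}\mu_j=t_m-t_K\ge\frac{t_m}{2}\ge\lambda\sum_{m<j\le K}\nu_j.\tag{14}$$

The inequality between the outer terms is trivial for $m\ge M$.

It follows that there is a random permutation $\Pi$ of $[K]$ such that

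$$\mu_a\ge\lambda\,\mathbb E\,\nu_a^\Pi\qquad(a\in[K]),\tag{15}$$

where the superscript denotes relabeling. This is a standard consequence of weak majorization (Marshall et al., 2011), and we include the argument. If no such permutation distribution existed, a separating hyperplane would give a vector $x\ge0$ with $\langle x,\mu\rangle<\lambda\min_\pi\langle x,\nu^\pi\rangle$. Sort its coordinates increasingly and put $x_{(0)}=0$. The rearrangement inequality and Eq. 14 give

$$\langle x,\mu\rangle\ge\sum_jx_{(j)}\mu_j
=\sum_{m=0}^{K-1}(x_{(m+1)}-x_{(m)})\sum_{m<j\le K}\mu_j
\ge\lambda\sum_jx_{(j)}\nu_j,$$

a contradiction.

Set $\phi=\mathbb E\,\phi_0^\Pi$. It has depth $r$ and carries $\delta_\varnothing$ to a mixture of relabelings of $u_M^r$. Every mass in this mixture is at most $1/V(M,r)$. For an edge $e$ in direction $a$, Cauchy–Schwarz and Eq. 15 give

$$\frac{\phi(e)^2}{\mu_a}\le\frac1\lambda\,\mathbb E\left[\frac{\phi_0^\Pi(e)^2}{\nu_a^\Pi}\right].$$

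Here $\phi_0^\Pi(e)=0$ whenever $\nu_a^\Pi=0$. Summing over the edges at $B$ and applying Eq. 9 yields $\mathcal E_\mu(\phi;B)\le1200/\lambda$. □

## C Minimax Bounds and Consequences

Throughout, write $\varepsilon=\varepsilon_n$ and $b(z)=b_\varepsilon(z)$, so that $\mathbb E\,b(z)=\varepsilon$.

### C.1 Upper bound in Theorem 2

In context $z$, let $M$ be the smallest positive integer with $V(M,r)\ge1/[2b(z)]$. If $M=1$, then $b(z)\ge1/4$, and we use $S=0$.

If $M\ge2$, Eq. 2 implies

$$t_m(z)\ge\frac1{2n\varepsilon\,b(z)\,V(m,r-1)^2}\qquad(1\le m<M).$$

Also $t_0(z)\ge t_1(z)\ge1/[8n\varepsilon b(z)]$. Apply Lemma 2 with $\lambda=1/[8n\varepsilon b(z)]$ and define $S$ by Eq. 4. In both cases, Lemma 1 gives

$$\big|\mathbb E[S\mid z]-q(z)\big|\le4b(z),\qquad
\mathbb E[S^2\mid z]\le9600\,n\varepsilon\,b(z).\tag{16}$$

Use the estimator

$$\widehat\Delta=\frac1n\sum_{i=1}^{n}\big(\mathbf 1\{\hat y_i=y_i\}-S_i\big).$$

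Its absolute bias is at most $4\varepsilon$. The mean of the $S_i$ has standard deviation at most $\sqrt{9600}\,\varepsilon<98\varepsilon$.

Taking $m=1$ in Eq. 2 gives $2\varepsilon+4n\varepsilon^2\ge1$, so $\varepsilon\ge1/(4\sqrt n)$. Observed final accuracy therefore has standard deviation at most $1/(2\sqrt n)\le2\varepsilon$. The triangle inequality in $L^2$ bounds the root mean squared error by $104\varepsilon$. □

### C.2 Lower bound in Theorem 2

In each context, let $m$ be the smallest maximizer in Eq. 2. Then $m\le|\mathbf D|-1$, because the tails vanish from that index onward. Apply Appendix A.2 to the $m$ most probable wrong labels. Write $W=V(m,r-1)=\sum_{j<r}|h_j|$, and define

$$p_j=\frac{|h_j|}{2\|h\|_1}+\frac{|h_j|\,\mathbf 1\{j<r\}}{4W}+\frac{\mathbf 1\{j=m\}}4,
\qquad p'=p+\kappa h,\qquad \kappa=\frac{b(z)}4.$$

Both vectors sum to one. Equation 5 gives $\|h\|_1\le2V(m,r)$, and $\kappa\le1/[4V(m,r)]$, so $p'$ is nonnegative. Use $Q_p$ in every context for one population and $Q_{p'}$ for the other. Their accuracy changes differ by $\mathbb E\,\kappa=\varepsilon/4$.

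The chi-squared divergence of the law of $\min(J,r)$ under $p'$ from its law under $p$ is at most $8\kappa^2W^2$. Indeed, the cells $j<r$ contribute

$$\kappa^2\sum_{j\le\min(r-1,m)}\frac{h_j^2}{p_j}\le4\kappa^2W^2.$$

The remaining cell is empty if $m<r$. Otherwise its $p$-mass is at least $1/4$ and changes by at most $\kappa W$, so it contributes at most $4\kappa^2W^2$.

By Lemma 3, the conditional record laws can differ only for recommendations of total probability $t_m(z)$. Kullback–Leibler divergence is bounded by chi-squared divergence and cannot increase under processing. The divergence between the two samples is therefore at most

$$8n\,\mathbb E[t_m\kappa^2W^2]=\frac n2\,\mathbb E[b^2t_mW^2]\le\frac{\mathbb E\,b}{2\varepsilon}=\frac12,$$

where we used $n\varepsilon\,t_mW^2\le1/b$.

Pinsker's inequality bounds their total variation distance by $1/2$, so the two sample laws share mass at least $1/2$. On this shared mass, the absolute errors of any estimator for the two targets sum to at least $\varepsilon/4$. One of its two expected errors is thus at least $\varepsilon/16$. □

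### C.3 Proofs of the corollaries

**Corollary 1.** Put $X_m=\sqrt{nt_m}\,V(m,r-1)$, and let $e_m>0$ solve $e_mV(m,r)+e_m^2X_m^2=1$. A positive number $e$ satisfies $e\le b_e$ exactly when $e\le e_m$ for some $m$. Hence $\varepsilon_n=\max_me_m$. The defining equation gives

$$\frac1{V(m,r)+X_m}\le e_m\le\frac2{V(m,r)+X_m}.$$

Apply Theorem 2. □

**Corollary 2.** Put $k=|\mathbf D|-1$. For any permitted design, the terms $m=1$ and $m=k$ in Eq. 2 give

$$\varepsilon_n\ge\frac1{2+2\sqrt{n\eta}},\qquad \varepsilon_n\ge\frac1{V(k,r)}.$$

For the uniform design, $t_m=\eta(1-m/k)$ when $m\le k$. The denominator in Corollary 1 is then at least:

- $1+\sqrt{n\eta/2}$, if $m\le k/2$;
- $V(k,1)/2$, if $k/2<m<k$ and $r=1$;
- $1+\sqrt{n\eta}/2$, if $k/2<m<k$ and $r\ge2$, since $t_m\ge\eta/k$ and $V(m,r-1)\ge k/2$;
- $V(k,r)$, if $m\ge k$.

These cases give the matching upper bound. □

**Corollary 3.** The solution of Eq. 3 is nonincreasing in the tails. We may therefore apply the calculation in Corollary 1 to the bounding sequences $cm^{-\beta}$ and $Cm^{-\beta}$. For fixed $r$, it gives

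$$\mathcal R_n^{-1}\asymp\min_{m\ge1}\left\{m^r+\sqrt n\,m^{\,r-1-\beta/2}\right\}.$$

If $r\ge1+\beta/2$, the minimum occurs at $m=1$ and has order $\sqrt n$. Otherwise the first term increases and the second decreases. They cross at $m=n^{1/(\beta+2)}$, giving order $n^{r/(\beta+2)}$. □

**Corollary 4.** Under keep-or-adopt, correct advice and a correct initial judgment produce a correct decision. Under wrong advice, a correct decision implies a correct initial judgment. Together with (A1), these facts give

$$s_+=\Pr(\hat y=\hat y_{\rm a}=y)-\mathbb E[\mu_z(y)\,q(z)],$$

$$s_-=\mathbb E[(1-\mu_z(y))\,q(z)]-\Pr(\hat y=y\ne\hat y_{\rm a}).$$

Replace $q(z)$ by $S$ and take sample averages. The weights lie in $[0,1]$, so the bounds in Eq. 16 also apply to the weighted statistics. The calculation in Appendix C.1 completes the proof. □
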